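# A Short Convergence Proof for Instrumental Variable Regression with Streaming Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Roy, Hu and Balasubramanian (2024) proved that their one-sample two-stage stochastic gradient method for linear instrumental variable regression has mean-square error $O(t^{-1+\iota})$ under stepsizes of order $t^{-1+\iota/2}$. We give a one-page, self-contained proof of this theorem. We weight the second-stage error by an affine function of the first-stage error, and show that the product satisfies the usual recursion of stochastic gradient descent. No auxiliary trajectory, fourth-moment estimate or repeated sharpening of the rate is needed. The argument gives the sharp rate $O(t^{-1+\iota/2})$ for the same stepsizes, and $O(1/t)$ for suitable stepsizes of order $1/t$.

## 1 Introduction

Instrumental variable regression (IVaR) estimates the effect of a covariate $X\in\mathbb R^{d_x}$ on a response $Y\in\mathbb R$ when $X$ is correlated with the regression noise. It relies on an instrument $Z\in\mathbb R^{d_z}$ that is correlated with $X$ but not with the noise. We work with the linear model

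$$
Y=\theta_*^\top X+\epsilon_1,\qquad X=\gamma_*^\top Z+\epsilon_2,\qquad \mathbb E[Z\epsilon_1]=0,\quad \mathbb E[Z\epsilon_2^\top]=0, \tag{1}
$$

where $\epsilon_1$ and $\epsilon_2$ may be dependent. Writing $\Sigma=\mathbb E[ZZ^\top]$, we use the model only through the identities

$$
\mathbb E[ZX^\top]=\Sigma\gamma_*,\qquad \mathbb E[ZY]=\Sigma\gamma_*\theta_*. \tag{2}
$$

Two-stage least squares first estimates $\gamma_*$ and then regresses $Y$ on the fitted values of $X$. Chen et al. (2024) introduced a streaming version, OTSG-IVaR, which takes one stochastic gradient step in each stage per observation. Their main theorem, in Section 3 of their paper, states that its iterates satisfy $\mathbb E\|\theta_t-\theta_*\|^2=O(t^{-1+\iota})$. (Their other theorem, for a two-sample oracle, already follows from a single recursion, and we do not revisit it.)

The original proof compares $\theta_t$ with a deterministic gradient trajectory. It imports moment bounds up to order four for the first stage, and bounds the fourth moment of $\theta_t$ through ten separate estimates. This yields a rate close to $t^{-1/2}$, which is then improved in about $\log_2(1/\iota)$ rounds. In this work we replace these steps by one Lyapunov function.

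**Contributions.**

- **A short proof:** Theorem 1 contains the theorem of Chen et al. (2024), which we recover as Corollary 1. Apart from expanding squares, its proof uses one elementary fact about scalar recursions, which we also prove.
- **Sharper conclusions:** The same proof attains the optimal exponent for the given stepsizes, uses second moments of the stochastic gradients in place of fourth, and covers a projected first stage. The same one-step estimates handle stepsizes with different exponents (Proposition 1).

### 1.1 Literature Review

**Streaming and gradient-based IVaR.** Della Vecchia and Basu (2023) bound the regret of online two-stage least squares, and Chen et al. (2023) study a stochastic generalized method of moments. Liang et al. (2024) analyze two-stage gradient descent on a fixed dataset. These works concern different algorithms. For OTSG-IVaR, we know of no convergence proof other than the original.

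**Coupled stochastic approximation.** The closest general analysis is that of Jiang and Shanbhag (2016), in which one stochastic gradient sequence learns a parameter used by another. Our one-step bounds (8) and (9) are standard and parallel theirs. In the strongly convex case they add the two squared errors, assuming bounded noise variance and strong convexity for every value of the learned parameter. Shen and Chen (2022) obtain an $O(1/t)$ rate when the variance is bounded and the main drift is uniformly Lipschitz in the auxiliary iterate. Yu et al. (2025) work with nuisance estimates in a ball on which strong convexity is uniform. These conditions fail here. The second-stage Hessian can be singular, and both the variance and the Lipschitz constant grow with $\|\theta_t\|$.

**Weighted Lyapunov functions.** Multiplying a distance by one plus a Lyapunov function is a known way to turn contraction on a good set into global contraction. We borrow this idea from the weak Harris theorem of Hairer, Mattingly and Scheutzow (2011). Lyapunov functions with cross terms are also classical for deterministic cascades (Janković, Sepulchre and Kokotović, 1996). Our contribution is the choice of weight for OTSG-IVaR and the resulting proof. We use no theorem from these works.

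## 2 Convergence of the One-sample Two-stage Method for IVaR

Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices, and $\|z\|_\Sigma^2=z^\top\Sigma z$. Constants in $O(\cdot)$ may depend on the problem, the stepsize parameters and the initialization, but not on $t$.

**Intuition.** Take $d_x=d_z=1$, $\Sigma=1$ and $\theta_*=0$. Without noise and in continuous time, the method becomes

$$
\dot\gamma=-(\gamma-\gamma_*),\qquad \dot\theta=-\gamma^2\theta .
$$

The error $\theta^2$ stalls when $\gamma$ is near zero. But then $\gamma$ is far from $\gamma_*$, so the first stage is making progress. A weighted error benefits from both effects:

$$
\frac{d}{dt}\Big[\big(1+(\gamma-\gamma_*)^2\big)\theta^2\Big]\le-2\big(\gamma^2+(\gamma-\gamma_*)^2\big)\theta^2\le-\gamma_*^2\theta^2 .
$$

Our proof is the discrete stochastic version of this inequality.

**Algorithm and Analysis.** The method is as follows.

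> **Algorithm 1** (OTSG-IVaR; Chen et al., 2024). Start from $\theta_1\in\mathbb R^{d_x}$ and $\gamma_1\in\mathbb R^{d_z\times d_x}$. For $t=1,2,\dots$, observe $(Z_t,X_t,Y_t)$ and set
> $$\theta_{t+1}=\theta_t-\alpha_{t+1}\gamma_t^\top Z_t(Z_t^\top\gamma_t\theta_t-Y_t), \tag{3}$$
> $$\gamma_{t+1}=\gamma_t-\beta_{t+1}Z_t(Z_t^\top\gamma_t-X_t^\top). \tag{4}$$

**Assumption 1.** The observations are i.i.d. from (1) and independent of $(\theta_1,\gamma_1)$, and $\mathbb E\|\theta_1\|^2<\infty$.

**Assumption 2.** There are $\mu,\mu_Z,\lambda_Z>0$ with $\mu_ZI\preceq\Sigma\preceq\lambda_ZI$ and $\gamma_*^\top\Sigma\gamma_*\succeq\mu I$.

**Assumption 3.** There is a constant $R$ with $\|\gamma_t-\gamma_*\|\le R$ almost surely for all $t$.

**Assumption 4.** The variable $N_t=1+\|Z_t\|^2+\|Z_tX_t^\top\|+\|Z_tY_t\|$ satisfies $\mathbb EN_t^2<\infty$.

Assumptions 1–3 are the sampling, curvature and bounded-iterate hypotheses of Chen et al. (2024). Their remaining hypothesis is that $ZZ^\top$ and $ZY$ have finite fourth moments. Their hypotheses together imply Assumption 4. Indeed, (4) gives

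$$
Z_1X_1^\top=Z_1Z_1^\top\gamma_1+(\gamma_2-\gamma_1)/\beta_2,
$$

and $\gamma_1,\gamma_2$ are bounded, so that even $\mathbb EN_t^4<\infty$.

We now state the main result, which is proved in Appendix A.1.

**Theorem 1.** *Let Assumptions 1–4 hold, and let $\alpha_t=C_\alpha t^{-a}$ and $\beta_t=C_\beta t^{-a}$ with $0<a<1$ and arbitrary $C_\alpha,C_\beta>0$. Then*

$$
\mathbb E\|\theta_t-\theta_*\|^2=O(t^{-a}).
$$

*The same holds for $a=1$ if $2\mu_ZC_\beta>1$ and $\mu C_\alpha>4(1+KR^2)$, where $K=\lambda_ZC_\alpha/(2\mu_ZC_\beta)$.*

Taking $a=1-\iota/2$ gives the original theorem.

**Corollary 1.** *Under the hypotheses of Chen et al. (2024), let $\alpha_t=C_\alpha t^{-1+\iota/2}$ and $\beta_t=C_\beta t^{-1+\iota/2}$ with $0<\iota<2$. For their choice of $C_\alpha,C_\beta$, and for any other positive choice,*

$$
\mathbb E\|\theta_t-\theta_*\|^2=O(t^{-1+\iota/2}),\quad\text{and hence}\quad \mathbb E\|\theta_t-\theta_*\|^2=O(t^{-1+\iota}).
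$$

**Remark 1.** The original statement is phrased for any $\iota>0$, with small $\iota$ intended. For $\iota\ge2$ the stepsizes do not decay and the bound can fail, so Corollary 1 covers the whole range in which the statement is true. Appendix A.4 gives an example, which also shows that the exponent in Theorem 1 cannot be improved.

**Remark 2.** Assumption 3 is restrictive for the plain update (4), and Chen et al. (2024) suggest enforcing it by projection. Our results also hold when (4) is followed by Euclidean projection onto a compact convex set containing $\gamma_1$ and $\gamma_*$; see Appendix A.4.

In a remark after their theorem, Chen et al. (2024) allow different exponents $a,b\in(1/2,1)$ with $b>2-2a$, and obtain the rate $t^{-\min\{a,b\}}$ up to an arbitrarily small loss in $b$. The next result, proved in Appendix A.3, removes both the constraint and the loss.

**Proposition 1.** *Let Assumptions 1–3 hold and let $\mathbb EN_t^3<\infty$. If $\alpha_t=C_\alpha t^{-a}$ and $\beta_t=C_\beta t^{-b}$ with $a,b\in(1/2,1)$ and $C_\alpha,C_\beta>0$, then $\mathbb E\|\theta_t-\theta_*\|^2=O(t^{-\min\{a,b\}})$.*

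**Proof Techniques.** Let $u_t=\|\gamma_t-\gamma_*\|^2$ and $v_t=\|\theta_t-\theta_*\|^2$. Using $\gamma_t$ in place of $\gamma_*$ costs the second stage a term $\lambda_Z\alpha_{t+1}u_tv_t$ in its one-step decrease. The factors $u_t$ and $v_t$ are dependent, and separating them by Cauchy–Schwarz would require fourth moments. We cancel the term instead, using

$$
V_t=(1+Ku_t)\,v_t,\qquad K=\frac{\lambda_ZC_\alpha}{2\mu_ZC_\beta}. \tag{5}
$$

The decrease of the weight contributes exactly $-\lambda_Z\alpha_{t+1}u_tv_t$. The fact that both stages use the same observation affects only the product of their increments, which is of second order in the stepsize.

## 3 Conclusion

The convergence rate of OTSG-IVaR follows from one drift inequality for the weighted error (5). The argument works because the second-stage objective is convex for every $\gamma_t$, and any curvature it lacks is offset by progress in the first stage. Like the original proof, it needs a deterministic bound on the first-stage iterates.

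## References

- X. Chen, S. Lee, Y. Liao, M. H. Seo, Y. Shin and M. Song (2023). SGMM: Stochastic approximation to generalized method of moments. arXiv:2308.13564.
- X. Chen, A. Roy, Y. Hu and K. Balasubramanian (2024). Stochastic optimization algorithms for instrumental variable regression with streaming data. arXiv:2405.19463.
- K. L. Chung (1954). On a stochastic approximation method. *Annals of Mathematical Statistics* 25, 463–483.
- R. Della Vecchia and D. Basu (2023). Stochastic online instrumental variable regression: Regrets for endogeneity and bandit feedback. arXiv:2302.09357.
- M. Hairer, J. C. Mattingly and M. Scheutzow (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probability Theory and Related Fields* 149, 223–259.
- M. Janković, R. Sepulchre and P. V. Kokotović (1996). Constructive Lyapunov stabilization of nonlinear cascade systems. *IEEE Transactions on Automatic Control* 41, 1723–1735.
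- H. Jiang and U. V. Shanbhag (2016). On the solution of stochastic optimization and variational problems in imperfect information regimes. *SIAM Journal on Optimization* 26. arXiv:1402.1457.
- H. Liang, K. Balasubramanian and L. Lai (2024). Transformers handle endogeneity in in-context linear regression. arXiv:2410.01265.
- H. Shen and T. Chen (2022). A single-timescale analysis for stochastic approximation with multiple coupled sequences. *NeurIPS*. arXiv:2206.10414.
- F. Yu, R. Mehta, A. Luedtke and Z. Harchaoui (2025). Stochastic gradients under nuisances. *NeurIPS*. arXiv:2508.20326.

## A Proofs for Section 2

### A.1 Proof of Theorem 1

We use the following form of a lemma of Chung (1954), proved in Appendix A.2.

**Lemma 1.** *Let $B,c,p>0$, and suppose that either $0<a<1$, or $a=1$ and $c>p$. If nonnegative real numbers $s_t$ satisfy $s_t\le(1-ct^{-a})s_{t-1}+Bt^{-a-p}$ for all large $t$, then $s_t=O(t^{-p})$.*

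Let $\mathbb E_t$ denote expectation given the initialization and the first $t-1$ observations. The letter $C$ denotes deterministic constants independent of $t$. Fix $t$ and write

$$
\alpha=\alpha_{t+1},\quad \beta=\beta_{t+1},\quad \Delta=\gamma_t-\gamma_*,\quad e=\theta_t-\theta_*,\quad q=\|\gamma_te\|_\Sigma^2 .
$$

We abbreviate $u=u_t=\|\Delta\|^2$ and $v=v_t=\|e\|^2$, and write $u',v'$ for $u_{t+1},v_{t+1}$.

**Step 1: One-step bounds.** Write (3) and (4) as $\theta_{t+1}=\theta_t-\alpha g$ and $\gamma_{t+1}=\gamma_t-\beta h$. By (2) and Assumptions 1 and 3,

$$
\mathbb E_th=\Sigma\Delta,\quad \mathbb E_tg=\gamma_t^\top\Sigma(\gamma_te+\Delta\theta_*),\quad \|h\|\le CN_t,\quad \|g\|\le CN_t\sqrt{1+v}. \tag{6}
$$

Expanding the squares gives

$$
u'-u=-2\beta\langle\Delta,h\rangle+\beta^2\|h\|^2,\qquad v'-v=-2\alpha\langle e,g\rangle+\alpha^2\|g\|^2. \tag{7}
$$

We have $\langle\Delta,\Sigma\Delta\rangle\ge\mu_Zu$ and, by Young's inequality,

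$$
2\langle e,\mathbb E_tg\rangle=2q+2(\gamma_te)^\top\Sigma\Delta\theta_*\ge q-\|\Delta\theta_*\|_\Sigma^2\ge q-Cu .
$$

Since $\mathbb E_tN_t^2=\mathbb EN_1^2<\infty$, it follows that

$$
\mathbb E_t[u'-u]\le-2\mu_Z\beta u+C\beta^2, \tag{8}
$$

$$
\mathbb E_t[v'-v]\le-\alpha q+C\alpha u+C\alpha^2(1+v). \tag{9}
$$

In particular, $\mathbb Ev_t<\infty$ for every $t$, by induction.

Next, $u$ and $u'$ lie in $[0,R^2]$, and $|u'-u|\le2R\|\gamma_{t+1}-\gamma_t\|$. With (6) and (7), this gives

$$
|u'-u|\le C\min\{\beta N_t,1\},\qquad |v'-v|\le C(\alpha N_t+\alpha^2N_t^2)(1+v). \tag{10}
$$

Multiply these bounds, pairing $\beta N_t$ with $\alpha N_t$ and $1$ with $\alpha^2N_t^2$. Then

$$
\mathbb E_t\big|(u'-u)(v'-v)\big|\le C(\alpha\beta+\alpha^2)(1+v). \tag{11}
$$

**Step 2: Drift of the weighted error.** Since $\gamma_*e=\gamma_te-\Delta e$, Assumption 2 gives

$$
\mu v\le\|\gamma_*e\|_\Sigma^2\le2\|\gamma_te\|_\Sigma^2+2\|\Delta e\|_\Sigma^2\le2(q+\lambda_Zuv). \tag{12}
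$$

The function $V_t$ in (5) satisfies the identity

$$
V_{t+1}-V_t=(1+Ku)(v'-v)+Kv(u'-u)+K(u'-u)(v'-v).
$$

Apply (9), (8) and (11) to the three terms, in that order. We have $1\le1+Ku\le W:=1+KR^2$, the ratio $\beta/\alpha$ is constant, and $2K\mu_Z\beta=\lambda_Z\alpha$. Therefore

$$
\begin{aligned}
\mathbb E_t[V_{t+1}-V_t]&\le-\alpha(q+\lambda_Zuv)+C\alpha u+C\alpha^2(1+v)\\
&\le-\tfrac{\mu}{2}\alpha v+C\alpha u+C\alpha^2(1+v),
\end{aligned} \tag{13}
$$

where the second line uses (12).

**Step 3: The rate.** Taking expectations in (8) and applying Lemma 1 with $c=2\mu_ZC_\beta$ and $p=a$ gives $\mathbb Eu_t=O(t^{-a})$. For all large $t$, the term $C\alpha^2v$ in (13) is at most $\mu\alpha v/4$. Since $v\ge V_t/W$, we obtain

$$
\mathbb EV_{t+1}\le\Big(1-\frac{\mu\alpha_{t+1}}{4W}\Big)\mathbb EV_t+C\alpha_{t+1}^2 \tag{14}
$$

for all large $t$. Lemma 1 with $c=\mu C_\alpha/(4W)$ and $p=a$ now gives $\mathbb Ev_t\le\mathbb EV_t=O(t^{-a})$. When $a=1$, the two conditions in the theorem say that $c>p$ in both uses of the lemma. ∎

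### A.2 Proof of Lemma 1

Let $c'=c/2$ if $a<1$ and $c'=p$ if $a=1$, so that $c'<c$. Choose $t_0\ge2$ such that, for $t\ge t_0$, the recursion holds, $ct^{-a}\le1$ and $c't^{-a}\ge p/t$. Choose $M\ge B/(c-c')$ with $s_{t_0-1}\le Mt_0^{-p}$. If $t\ge t_0$ and $s_{t-1}\le Mt^{-p}$, then

$$
s_t\le Mt^{-p}(1-c't^{-a})\le Mt^{-p}(1-p/t)\le M(t+1)^{-p},
$$

where the last step uses the convexity of $t\mapsto t^{-p}$. The claim follows by induction. ∎

### A.3 Proof of Proposition 1

Inequalities (8)–(12) did not use any relation between the two stepsizes. Put $m=\min\{a,b\}$. By (8) and Lemma 1, $\mathbb Eu_t=O(t^{-b})$. Dropping $-\alpha q$ from (9) then gives

$$
1+\mathbb Ev_{t+1}\le(1+Ct^{-a-m})(1+\mathbb Ev_t).
$$

Since $a+m>1$, the sequence $\mathbb Ev_t$ is bounded.

By (10), $|(u'-u)(v'-v)|\le C\alpha\beta N_t^3(1+v)$. Insert this bound, (8) and (9) into the identity $u'v'-uv=u(v'-v)+v(u'-u)+(u'-u)(v'-v)$. Using $u\le R^2$ and $\mathbb EN_t^3<\infty$, we get

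$$
\mathbb E_t[u'v']\le(1-2\mu_Z\beta+C\alpha^2)\,uv+C\alpha u+C\beta(\alpha+\beta)(1+v).
$$

The last two terms have expectation $O(t^{-b-m})$. Also $C\alpha^2\le\mu_Z\beta$ for large $t$, because $2a>b$. Lemma 1 therefore gives $\mathbb E[u_tv_t]=O(t^{-m})$.

Finally, (12) says that $q\ge\mu v/2-\lambda_Zuv$. Substituting this in (9) and taking expectations yields

$$
\mathbb Ev_{t+1}\le(1-\mu\alpha_{t+1}/2)\,\mathbb Ev_t+Ct^{-a-m}.
$$

By Lemma 1, $\mathbb Ev_t=O(t^{-m})$. ∎

### A.4 Comments on Remarks 1 and 2

**Sharpness and the range of $\iota$.** Let $d_x=d_z=1$. Let $Z$ take each of the values $\pm\sqrt5$ with probability $1/10$ and be $0$ otherwise, so that $\mathbb EZ^2=1$ and $\mathbb EZ^4=5$. Let $X=Z$, and let $Y$ be an independent uniform sign. Then $\gamma_*=1$ and $\theta_*=0$. Starting from $\gamma_1=1$ gives $\gamma_t=1$ for all $t$, so all the assumptions hold. The error $s_t=\mathbb E\theta_t^2$ satisfies

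$$
s_{t+1}=(1-2\alpha_{t+1}+5\alpha_{t+1}^2)\,s_t+\alpha_{t+1}^2 .
$$

Take $\theta_1^2\ge\alpha_1/2$. For decreasing stepsizes, induction gives $s_t\ge\alpha_t/2$, which matches the rate in Theorem 1.

For $\iota\ge2$, the stepsize rule of Chen et al. (2024), with their constants $C_\gamma=\lambda_Z=1$, gives $\alpha_t\ge1/2$. Then $s_{t+1}\ge\frac54s_t$, so no polynomial bound holds.

**Projection.** Projection onto a compact convex set containing $\gamma_1$ and $\gamma_*$ makes Assumption 3 automatic. The projection is nonexpansive and fixes both $\gamma_*$ and $\gamma_t$. Hence the first identity in (7) becomes an upper bound on $u'-u$, which still gives (8). Also $\|\gamma_{t+1}-\gamma_t\|\le\beta\|h\|$, which still gives (10). The proofs of Theorem 1 and Proposition 1 use the update (4) in no other way.
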